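\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thetable}{\Roman{table}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title[Persuasion Across Markets]{Persuasion Across Markets:\\ When linking preserves trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Ko's (2025) model of long-run persuasion, Receivers stop listening once a Bayes factor sufficiently favors the hypothesis that the Sender's signals are noise. This risk can keep the Sender below his Bayesian persuasion (BP) value. We ask whether he can remove it by linking $n$ identical, independent markets that share one public signal and one record of outcomes. Linking is worthless in the one-shot problem. For finite environments with at most one non-revealing action, we characterize when some finite $n$ gives him exactly the BP value, for every switching threshold and discount factor. Such an $n$ always exists with two states, and need not exist with three. In Ko's seller-buyer example, two markets suffice. In the seller-buyer problem with prior $p$ and fixed purchase cutoff $m$, the number of markets needed as $p\to0$ is $1/m+1$ if $1/m$ is an integer. Otherwise it is asymptotic to $c(m)/p$, for an explicit constant $c(m)>0$.
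\end{abstract}
\maketitle

\section{Introduction}

A seller who recommends a product whenever it is just likely enough to be good will sometimes have a run of bad luck. In the model of \citet{ko}, such a run can end his business. A long-lived Sender (``he'') commits to a stationary information structure. Short-lived Receivers (each ``she'') test it against the hypothesis that his signals are noise, and ignore him when the Bayes factor crosses a threshold. In Ko's leading example, the optimal one-shot structure sells with probability $0.6$. Yet a patient seller facing a low threshold prefers full disclosure, which sells with probability $0.3$.

Now give the seller two unrelated products. He can recommend both and add either ``exactly one is good'' or ``both are good or both are bad.'' The added statement is useless to the buyers, since each product is good with probability one half in either case. But it always turns out to be true, which is hard to explain if his signals are noise. We show that he can sell each product with probability $0.6$ in this way, and that no possible outcome counts against him.

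This leads to our question. When does linking finitely many independent markets eliminate the cost of suspicion, and how many markets does it take? We say that $n$ markets \emph{suffice} if the Sender can earn exactly the one-shot Bayesian persuasion (BP) value of \citet{kg} in each of them. This property depends on neither the threshold nor the discount factor (\textbf{Lemma~\ref{lem:safe}}). With the payoffs of Ko's example, the seller never needs more than three markets, whatever the prior (\textbf{Proposition~\ref{prop:half}}).

\textbf{Proposition~\ref{prop:general}} gives a necessary and sufficient condition for some finite number of markets to suffice. It covers any finite sets of states and actions and any payoffs, provided that at most one action is non-revealing, that is, gives the Receiver the same utility in all states. Within this class, the condition holds whenever there are two states, and whenever all actions are revealing. It can fail with three states.

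\textbf{Proposition~\ref{prop:number}} finds the number of markets that a seller needs when the probability $p$ of high quality is small. If buyers purchase at beliefs of at least $m$, the answer is $1/m+1$ when $1/m$ is an integer. For every other $m$ there is a sharp threshold at $c(m)/p$. With a fixed fraction fewer markets than this, the seller loses a nonvanishing share of the BP value.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:analyses} states and explains the results, and Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{sec:proofs} contains the proofs.

\subsection*{Relevant Literature}

The closest work is \citet{ko}, who takes the switching rule from \citet{ba} and motivates the alternative hypothesis by the observability of signal frequencies, as in \citet{ll}. With two states and two actions, Ko shows that the BP-optimal structure is never abandoned if the Sender's preferred action is non-revealing, and can lose to full disclosure otherwise. If all actions are revealing, it beats any fixed rival that is not BP-optimal once the Sender is patient enough. Ko considers a single market. Our positive results need no patience and include the case in which his answer is negative. \citet{bq} also recover the BP value in a long-run setting, but their Sender lacks commitment and their instrument is the design of the public record.

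Linking independent problems is a known way to relax incentive constraints. Examples are multimarket contact \citep{bw}, quotas \citep{js}, comparative cheap talk \citep{ch}, and joint negotiation over many goods \citep{wh}. Our signals resemble quotas. However, the general guarantee for quotas is approximate efficiency as the number of problems grows, whereas we obtain the exact value at a finite number. Our obstacle is also different, since the Sender is committed and faces only a statistical test. In one-shot persuasion, joint signals help when problems share a noisy channel \citep{lt} or feed into a common decision \citep{jwx}. Neither force is present here.

\citet{rrg} study how to disclose information about a random vector while revealing nothing about any coordinate. Their basic example is the parity of two coins, which is the device in our two-product example. They show that the entropy left undisclosed can be logarithmic in the length of the vector. Our Lemma~\ref{lem:check} is a worst-case counterpart of that bound for product distributions. We need to bound every positive posterior probability from below, because a single adverse outcome, if repeated, triggers a switch. We must also handle periods in which almost no states are observed.

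\section{Model}\label{sec:model}

\subsection{Setup}

A market has a finite state space $\Omega$, a full-support prior $\mu_0$, a finite action set $A$, and utilities $u(\omega,a)$ for the Receiver and $v(\omega,a)$ for the Sender. There are $n$ copies of this market. States are independent across markets and periods, and each market has a new Receiver in every period.

Before the first period, the Sender commits to a stationary rule that draws one public signal given the current state vector. We describe a signal by a \textbf{pair} $(\pi,\mathbf a)$. Here $\pi\in\Delta(\Omega^n)$ is the posterior, and the recommended action $a_i$ is a best response to the $i$th marginal of $\pi$. That marginal and $a_i$ form the $i$th \textbf{marginal pair}. An \textbf{information structure} $P$ is a finite list of pairs $(\pi_s,\mathbf a_s)$ with probabilities $w_s>0$ such that
\[
\sum_s w_s\pi_s=\mu_0^{\otimes n}.
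\]
Under the \textbf{alternative} $\hat P$, signals have the same probabilities but are independent of the states.

\subsection{Observation and switching}

The history records the signals, the actions, and each Receiver's realized utility.\footnote{Equivalently, there is one Receiver per period whose utility is $\sum_i\xi_i u(\omega_i,a_i)$ for generic positive weights $\xi_i$, and only this total is recorded. The model is therefore an instance of Ko's with state space $\Omega^n$ and action set $A^n$.} The \textbf{cells} of an action $a$ are the level sets of $u(\cdot,a)$. The action is \textbf{non-revealing} if its only cell is $\Omega$, and \textbf{revealing} otherwise. The cells of an action profile are the products of the cells of its entries. Thus the record shows which cell contained the state vector.

Receivers share one Bayes factor $\lambda$, the likelihood of the history under $\hat P$ divided by its likelihood under $P$. It starts at $1$. A period with signal $s$ and observed cell $C$ multiplies it by
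\begin{equation}\label{eq:update}
\mu_0^{\otimes n}(C)\big/\pi_s(C).
\end{equation}
Fix a threshold $\alpha\ge1$. Receivers begin by adopting $P$ and following its recommendations. They move to $\hat P$ when $\lambda>\alpha$, and return to $P$ when $\lambda<1/\alpha$. While they adopt $\hat P$, they take a fixed Sender-preferred best response to the prior, which gives the Sender an expected utility of $v_0$ per market. The structure \textbf{persists} if the probability of ever switching is zero.

\subsection{Sender's Problem}

Let $V(P)$ be the Sender's expected period utility, averaged over markets, when recommendations are followed. Let $l_t$ be the probability that Receivers adopt $P$ in period $t$. For $\delta\in(0,1)$, his normalized lifetime utility and his value are
\[
U(P)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\big[l_tV(P)+(1-l_t)v_0\big],
\qquad U_n(\alpha,\delta)=\sup_P U(P).
\]
Let $V^*$ be the one-market BP value. The $i$th marginal pairs of any structure form a one-market structure, so $V(P)\le V^*$. Hence linking has no one-shot benefit, and $U_n\le V^*$. We call $P$ \textbf{BP-optimal} if $V(P)=V^*$. Such a structure necessarily breaks ties in the Sender's favor, as in \citet{ko}.

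\section{Analyses}\label{sec:analyses}

\subsection{Safe signals}

\begin{definition}
A pair $(\pi,\mathbf a)$ is \textbf{safe} if every cell $C$ of $\mathbf a$ with $\pi(C)>0$ satisfies $\pi(C)\ge\mu_0^{\otimes n}(C)$. We say that \textbf{$n$ markets suffice} if some BP-optimal $n$-market structure uses only safe pairs.
\end{definition}

\begin{lemma}\label{lem:safe}
If $n$ markets suffice, then some BP-optimal structure persists and earns $V^*$ for every $\alpha\ge1$ and $\delta\in(0,1)$. Otherwise, $U_n(\alpha,\delta)<V^*$ for every such $\alpha$ and $\delta$.
\end{lemma}

Products of safe pairs are safe. So if $n$ and $n'$ markets suffice, then so do $n+n'$. Call a one-market pair \textbf{optimal} if some BP-optimal one-market structure uses it.

\begin{lemma}\label{lem:optimal}
An $n$-market structure is BP-optimal if and only if all its marginal pairs are optimal.
\end{lemma}

BP-optimality thus restricts only the marginals of each posterior, while safety depends on the joint distribution. The Sender is free to use the correlation between markets to secure trust.

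\subsection{Seller-Buyer Example}

In the \emph{seller-buyer problem}, quality is high ($H$) with probability $p$ and low ($L$) otherwise. Buying is revealing and not buying is non-revealing. The buyer strictly prefers to buy when her belief in $H$ exceeds $m$, and strictly prefers not to when it is below $m$, where $0<p<m<1$. The seller earns $1$ per sale. Then $v_0=0$ and $V^*=p/m$. There are exactly two optimal pairs: buying at belief $m$, and not buying at belief $0$. The first is unsafe because $1-m<1-p$, so one market never suffices. Running the one-market optimum independently in many markets is also unsafe.

Ko's example has $p=0.3$, and buying yields $1$ or $-1$ against an outside option of $0$, so $m=1/2$. With two products, consider
\[
P=\ \bordermatrix{
 & \text{alike} & \text{unlike} & \text{none}\cr
HH & 1&0&0\cr
HL\text{ or }LH & 0&1&0\cr
LL & 9/49&0&40/49\cr}.
\]
After ``alike'' or ``unlike,'' each product is good with probability $1/2$ and both are bought. These signals have total probability $0.18+0.42=0.6=V^*$. Table~\ref{tab:two} shows that no possible observation favors $\hat P$, so $P$ persists.

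\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
\hline
Observation & $P$ & $\hat P$\\ \hline
(alike, $HH$) & 0.09 & 0.0162\\
(alike, $LL$) & 0.09 & 0.0882\\
(unlike, $HL$) & 0.21 & 0.0882\\
(unlike, $LH$) & 0.21 & 0.0882\\
none & 0.40 & 0.40\\ \hline
\end{tabular}
\medskip
\caption{Likelihoods of the possible observations with two products}\label{tab:two}
\end{table}

The effect on payoffs can be large. In a single market with $\alpha<1.4$, a bad first purchase multiplies $\lambda$ by at least $0.7/0.5$ and stops trade forever. As $\delta\to1$, the utility of any given structure therefore tends to at most $\Pr(\text{buy})\Pr(H\mid\text{buy})\le0.3$. Full disclosure attains this bound and gives each buyer $0.3$. Linking two markets doubles the seller's payoff per market and leaves buyers with zero.

\begin{proposition}\label{prop:half}
In the seller-buyer problem with $m=1/2$, the smallest number of markets that suffices is two if $p\ge1-1/\sqrt2$, and three otherwise.
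\end{proposition}

\subsection{When finitely many markets suffice}

We return to general environments.

\begin{definition}
A state is \textbf{exposable} if it lies in the support of an optimal pair with a revealing action. It is \textbf{concealable} if it lies in the support of an optimal pair with a non-revealing action.
\end{definition}

Every state has at least one of these properties. In the seller-buyer problem, $H$ is only exposable, while $L$ is both.

\begin{proposition}\label{prop:general}
Suppose that at most one action is non-revealing. Some number of markets suffices if and only if at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item one market suffices;
\item every state is exposable;
\item some state is both exposable and concealable, and every state lies in the support of a safe optimal pair.
\end{enumerate}
In that case, every sufficiently large number of markets suffices.
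\end{proposition}

All three conditions concern a single market.

\begin{corollary}\label{cor:binary}
Suppose that every action is revealing, or that there are two states and at most one non-revealing action. Then there is $n_0$ such that, for all $n\ge n_0$, a single structure earns $V^*$ for every $\alpha\ge1$ and $\delta\in(0,1)$.
\end{corollary}

The construction has two parts. Suppose first that a signal recommends revealing actions in $N$ markets. Each observable outcome then has a prior probability that is exponentially small in $N$. Without changing any marginal belief, the Sender can disclose enough to give every remaining outcome a posterior probability of at least an inverse polynomial in $N$. For large $N$, the signal becomes safe.

This leaves the signals with few revealing recommendations. They are rare, but by Lemma~\ref{lem:safe} none can be left unsafe. We rebuild them by borrowing probability from signals with more revealing recommendations. Conditions (b) and (c) make this possible.

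\medskip
\noindent\textbf{Example (no number of markets suffices).} Add a third quality to Ko's example. Buying yields $(1,-1,-2)$, and the prior is $(0.3,\,0.7-\epsilon,\,\epsilon)$ with $0<\epsilon<0.2$. A BP-optimal structure always sells the first quality, never sells the third, and leaves buyers indifferent. So the third state is not exposable. The only optimal pair containing the first state has posterior $(1/2,1/2,0)$, which is unsafe. All three conditions fail. When one product is good and all the others are of the worst quality, the seller must offer the good one alone, and no claim about the others can be checked.

\medskip
\noindent\textbf{Example (only condition (c) holds).} Let buying yield $(1,-1,-2,-3)$, with prior $(0.1,0.05,0.75,0.1)$. A BP-optimal structure sells all of the first two qualities, mass $0.025$ of the third, and none of the fourth. So (b) fails. Any purchase posterior puts at most $1/3<0.75$ on the third quality, so (a) fails. However, $(1/2,1/2,0,0)$ is the posterior of a safe optimal pair, the last two states are concealable, and the third is also exposable. Hence (c) holds.

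\subsection{How many markets are needed}

Consider again the seller-buyer problem. If $1/m$ is not an integer, put $r=\lceil1/m\rceil$ and
\[
\varphi(k)=\frac{k-1}{m\max\{k,r\}-1}-1\qquad(k\ge1).
\]
Since $1<mr<2$, the numbers $\varphi(k)$ for $k\ge2$ are positive and bounded. Let $c(m)$ be the unique positive solution of
\begin{equation}\label{eq:c}
\sum_{k\ge2}\varphi(k)\frac{c^{k-1}}{k!}=1.
\end{equation}

\begin{proposition}\label{prop:number}
Fix $m\in(0,1)$ in the seller-buyer problem.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $1/m$ is an integer. For all sufficiently small $p$, $n$ markets suffice if and only if $n\ge1/m+1$.
\item Suppose that $1/m$ is not an integer.
\begin{enumerate}[label=(\alph*)]
\item For every $\epsilon>0$ and all sufficiently small $p$, every $n\ge(c(m)+\epsilon)/p$ suffices.
\item If $(1-p)^{r-1}>1-m$, then no $n<1+c(m)(1-p)/p$ suffices.
\item If $p\to0$ and $np\to c\in(0,c(m))$, then $\limsup U_n(\alpha,\delta)/V^*<1$ for each fixed $\alpha\ge1$ and $\delta\in(0,1)$.
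\end{enumerate}
\end{enumerate}
\end{proposition}

For instance, when $p$ is small, a seller needs three markets if $m=1/2$, and about $0.85/p$ markets if $m=2/3$.

The bottleneck is a period with exactly one good product. If $1/m$ is an integer, the seller offers $1/m$ products and announces that exactly one is good. Otherwise, an offer of fewer than $r$ products either leaves surplus to buyers or risks containing no good product. An offer of $r$ or more must be pooled with periods that have several good products. One unit of probability of having $k$ good products can carry at most $\varphi(k)$ units of probability of having one. Equation~\eqref{eq:c} says that this capacity is exactly used up when the number of good products is Poisson with mean $c$. Part (ii)(a) shows that no other constraint binds in the limit.

\section{Discussion}\label{sec:discussion}

The Bayes factor rewards the Sender for any accurate prediction, whether or not it helps a Receiver to decide. Linking markets supplies predictions that he can make without affecting any decision. Under the conditions of Proposition~\ref{prop:general}, finitely many markets supply enough of them to remove the cost of suspicion entirely.

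The argument relies on Receivers pooling their evidence. If each market computed its own Bayes factor from its own outcomes, only the marginal pairs would matter and linking would achieve nothing. Ko's example thus shows that buyers can be hurt by judging a seller on his whole record.

We have not determined the smallest sufficient $n$ outside the cases of Propositions~\ref{prop:half} and~\ref{prop:number}. Nor have we found the Sender's best structure when he has too few markets.

\begin{thebibliography}{99}
\bibitem[Ba(2024)]{ba} Ba, C. (2024). Robust misspecified models and paradigm shifts. Working paper.
\bibitem[Bernheim and Whinston(1990)]{bw} Bernheim, B.~D. and Whinston, M.~D. (1990). Multimarket contact and collusive behavior. \emph{RAND Journal of Economics}, 21.
\bibitem[Best and Quigley(2024)]{bq} Best, J. and Quigley, D. (2024). Persuasion for the long run. \emph{Journal of Political Economy}, 132.
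\bibitem[Chakraborty and Harbaugh(2007)]{ch} Chakraborty, A. and Harbaugh, R. (2007). Comparative cheap talk. \emph{Journal of Economic Theory}, 132.
\bibitem[Jackson and Sonnenschein(2007)]{js} Jackson, M.~O. and Sonnenschein, H.~F. (2007). Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75.
\bibitem[Jia et~al.(2026)]{jwx} Jia, S., Wang, K., and Xu, R. (2026). Persuasion by parts. arXiv:2611.02845.
\bibitem[Kamenica and Gentzkow(2011)]{kg} Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. \emph{American Economic Review}, 101.
\bibitem[Ko(2025)]{ko} Ko, H. (2025). Persuasion in the long run: When history matters. arXiv:2508.01662.
\bibitem[Le~Treust and Tomala(2019)]{lt} Le~Treust, M. and Tomala, T. (2019). Persuasion with limited communication capacity. \emph{Journal of Economic Theory}, 184.
\bibitem[Lin and Liu(2024)]{ll} Lin, X. and Liu, C. (2024). Credible persuasion. \emph{Journal of Political Economy}, 132.
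\bibitem[Madow(1949)]{madow} Madow, W.~G. (1949). On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20.
\bibitem[Rassouli et~al.(2019)]{rrg} Rassouli, B., Rosas, F.~E., and G\"und\"uz, D. (2019). Data disclosure under perfect sample privacy. arXiv:1904.01711.
\bibitem[Whitmeyer(2026)]{wh} Whitmeyer, M. (2026). More goods means more commitment. arXiv:2610.18581.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}

\section{Proofs}\label{sec:proofs}

We write $[x]$ for the point mass at $x$. All mixtures are finite.

\subsection{Proof of Lemma~\ref{lem:safe}}

If all pairs are safe, then \eqref{eq:update} never exceeds $1$. This proves the first statement.

For the second, suppose that $U(P_j)\to V^*$ for some $\alpha$ and $\delta$. We show that $n$ markets suffice. If $v_0=V^*$, no disclosure is BP-optimal and safe. So let $v_0<V^*$. Since $U(P_j)\le\max\{V(P_j),v_0\}$, we have $V(P_j)\to V^*$. View $P_j$ as a probability measure on the compact set of pairs, and pass to a weakly convergent subsequence. Its limit $\tau$ has mean posterior $\mu_0^{\otimes n}$ and mean Sender utility $V^*$.

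Let $O_\epsilon$ be the open set of pairs that have a cell $C$ with $\pi(C)>\epsilon$ and $\mu_0^{\otimes n}(C)>(1+\epsilon)\pi(C)$. Suppose that $\tau(O_\epsilon)>\eta>0$ for some $\epsilon>0$. For large $j$, each period in which $P_j$ is adopted multiplies $\lambda$ by more than $1+\epsilon$ with probability at least $\eta\epsilon$. Choose $T$ with $(1+\epsilon)^T>\alpha$. A switch occurs by period $T+1$ with probability at least $(\eta\epsilon)^T$, so
\[
U(P_j)\le V^*-(1-\delta)\delta^T(\eta\epsilon)^T(V^*-v_0).
\]
This is a contradiction. Every unsafe pair lies in $O_\epsilon$ for some rational $\epsilon>0$, so $\tau$ is concentrated on the compact set of safe pairs. Carath\'eodory's theorem gives a finite mixture of safe pairs with the same mean posterior and mean utility. \qed

\subsection{Proof of Lemma~\ref{lem:optimal}}

A structure is BP-optimal exactly when each of its $n$ marginal structures is. It remains to show that any one-market structure made of optimal pairs is BP-optimal. The BP value is concave in the prior, so it has a supporting affine function $\ell$ at the interior point $\mu_0$. Every pair $(\mu,a)$ satisfies $\E_\mu v(\omega,a)\le\ell(\mu)$. Averaging over a BP-optimal structure shows that optimal pairs satisfy this with equality. Any structure made of them therefore has value $\ell(\mu_0)=V^*$. \qed

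\subsection{Proof of Proposition~\ref{prop:half}}

Let $B_N$ be the binomial law with parameters $N$ and $p$. A law $Q$ on $\{0,\dots,N\}$ is \textbf{$N$-admissible} if its mean is $mN$ and $Q(k)\ge B_N(k)$ whenever $Q(k)>0$. In particular, $[0]$ is $0$-admissible.

\begin{lemma}\label{lem:count}
In the seller-buyer problem:
\begin{enumerate}[label=(\roman*)]
\item If $B_n$ is a mixture of laws, each $N$-admissible for some $N\le n$, then $n$ markets suffice.
\item If $n\le1/m$ and $n$ markets suffice, then $(1-p)^n\le1-m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Draw $(N,Q)$ according to the mixture, and a uniformly random set of $N$ products. The signal announces these and recommends buying that set. Then draw $k$ from $Q$, and let a uniformly random $k$-subset of the set be good and all other products be bad. The resulting state vector is exchangeable and its number of good products has law $B_n$, so it has law $\mu_0^{\otimes n}$. Given the signal, recommended products have belief $m$ and the others have belief $0$. A possible outcome with $k$ good products has posterior $Q(k)/\binom Nk\ge p^k(1-p)^{N-k}$. So the structure is BP-optimal and safe.

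(ii) Take a pair of a safe BP-optimal structure whose support contains $(H,\dots,H)$. All $n$ products are bought. The number of good products has mean $mn\le1$ and takes the value $n>mn$ with positive probability. So it is also $0$ with positive probability. This probability is at most $1-m$, and safety requires it to be at least $(1-p)^n$.
\end{proof}

Let $m=1/2$. By part (ii), one market never suffices, and two suffice only if $(1-p)^2\le1/2$. When this inequality holds, write
\[
B_2=2p^2\Big(\tfrac12[0]+\tfrac12[2]\Big)+2p(1-p)[1]+(1-2p)[0].
\]
The first two laws are $2$-admissible. When $(1-p)^2>1/2$, write
\begin{align*}
B_3={}&4p^3\Big(\tfrac34[1]+\tfrac14[3]\Big)+6p^2(1-p)\Big(\tfrac12[1]+\tfrac12[2]\Big)\\
&+3p\big((1-p)^2-p\big)[1]+(1-p)^3[0].
\end{align*}
All weights are positive. The first two laws are $3$-admissible, because $B_3(1),B_3(2)\le4/9$ and $B_3(3)\le1/8$. The third is $2$-admissible. \qed

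\subsection{Proof of Proposition~\ref{prop:general}}

\noindent\textbf{Necessity.} Take a safe BP-optimal $n$-market structure. By Lemma~\ref{lem:optimal}, its marginal pairs are optimal. Suppose that (b) fails, and let $\bar\omega$ be a state that is not exposable. For any state $\omega$, some pair has $(\omega,\bar\omega,\dots,\bar\omega)$ in its support. This pair recommends the non-revealing action in markets $2,\dots,n$, so its cells have the form $C\times\Omega^{n-1}$. Its first marginal pair is therefore safe. Hence every state lies in the support of a safe optimal pair.

If (c) also fails, then no state is both exposable and concealable. Thus the non-revealing action is recommended in market $i$ exactly when $\omega_i$ is concealable. Keep only the signals that recommend it in all of markets $2,\dots,n$. This conditions on the event that $\omega_2,\dots,\omega_n$ are concealable, which has positive probability and is independent of $\omega_1$. After normalization, the first marginal pairs of these signals average to $\mu_0$. They are safe and optimal, so (a) holds by Lemma~\ref{lem:optimal}.

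\medskip
\noindent\textbf{Sufficiency.} Under (a), every $n$ suffices by taking products. So assume (b) or (c).

Average finitely many BP-optimal one-market structures to obtain one with signal set $S$, probabilities $w_s$ and pairs $(\mu_s,a_s)$, such that:
\begin{itemize}
\item every exposable state is in the support of a signal with a revealing action (a \emph{revealing signal});
\item every concealable state is in the support of a non-revealing signal;
\item under (c), every state is in the support of a safe signal.
\end{itemize}
All non-revealing signals recommend the same action, so we may merge them into one signal $z$. This preserves BP-optimality and the listed properties. Under (b), $z$ may be absent.

For $\sigma\in S^n$, put $\mu_\sigma=\bigotimes_i\mu_{\sigma_i}$ and $w_\sigma=\prod_iw_{\sigma_i}$, and let $|\sigma|$ be the number of revealing entries. Then
\begin{equation}\label{eq:product}
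\mu_0^{\otimes n}=\sum_{\sigma\in S^n}w_\sigma\mu_\sigma .
\end{equation}
A \emph{$\sigma$-coupling} is a law on $\Omega^n$ with marginals $\mu_{\sigma_i}$. It is safe if it forms a safe pair with the actions $(a_{\sigma_i})_i$. Let $\K_n$ be the cone of finite nonnegative combinations of safe $\sigma$-couplings, over all $\sigma\in S^n$. By Lemma~\ref{lem:optimal}, it is enough to show that $\mu_0^{\otimes n}\in\K_n$ for all large $n$.

\begin{lemma}\label{lem:check}
There is $b>0$ with the following property. If $\sigma$ consists of $N\ge1$ revealing signals, then $\mu_\sigma$ is a mixture of $\sigma$-couplings whose positive masses are all at least $(N+1)^{-b}$.
\end{lemma}

\begin{proof}
First consider $N$ independent Bernoulli variables with a fixed mean $\theta\in(0,1)$. Let $B$ be the law of their sum, and put $k_-=\lfloor\theta N\rfloor-1$ and $k_+=\lceil\theta N\rceil+1$. For large $N$, Stirling's formula gives $B(k)\ge1/N$ whenever $k_-\le k\le k_+$. Call $k\in\{0,\dots,N\}$ \emph{light} if $B(k)<N^{-4}$.

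Match each light $k$ with $k_+$ if $k<\theta N$, and with $k_-$ otherwise. The two points lie on opposite sides of $\theta N$, each at distance at least $1$. So the law on them with mean $\theta N$ gives each a mass of at least $1/N$. Subtract from $B$ the multiple of this law that exhausts $k$. Each multiple has total mass at most $N^{-3}$, so together they remove at most $N^{-2}$ from $k_-$ and $k_+$. The positive masses that remain are at least $N^{-4}$, and the normalized remainder has mean $\theta N$. Thus $B$ is a mixture of laws $Q$ with mean $\theta N$ and positive masses at least $N^{-4}$.

Fix such a $Q$ and an arrangement of the $N$ coordinates on a circle. Draw $k$ from $Q$ and a uniform starting position. Set $k$ consecutive coordinates to $1$ and the others to $0$. This law has Bernoulli$(\theta)$ marginals and positive masses at least $N^{-5}$. Averaging over arrangements and over $Q$ recovers the product law. For the finitely many smaller $N$, use the product law itself. This gives a bound $(N+1)^{-b(\theta)}$ for all $N\ge1$.

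Finally, each $\mu_s$ is the law of a function of at most $|\Omega|-1$ independent nondegenerate Bernoulli variables. For each $s$ and each of these variables, apply the decomposition across the coordinates with $\sigma_i=s$. Do so independently for the different variables and signals. Within a coordinate the variables remain independent, so the marginals are correct. Each positive mass is at least a product of at most $|S||\Omega|$ of the bounds above.
\end{proof}

Let $\gamma<1$ be the largest prior probability of a cell of a revealing action. Choose $N_1\ge2$ so that $(N+1)^{-b}>4\gamma^N$ for all $N\ge N_1$. Call $\sigma$ \emph{rich} if $|\sigma|\ge N_1$, and \emph{poor} if $1\le|\sigma|<N_1$. A \emph{rectangle} is a signed measure
\[
[x_i,x_j,y]-[x_i',x_j,y]-[x_i,x_j',y]+[x_i',x_j',y],
\]
where $i\ne j$ and $y$ lists the other coordinates. All its one-coordinate marginals vanish.

\begin{lemma}\label{lem:rich}
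If $\sigma\in S^n$ is rich, then $\mu_\sigma\in\K_n$. If, in addition, $d$ is a rectangle whose four points lie in $\supp\mu_\sigma$, then $\mu_\sigma\pm\epsilon d\in\K_n$ for some $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $N=|\sigma|$. Every cell has prior probability at most $\gamma^N$. Apply Lemma~\ref{lem:check} to the revealing coordinates and leave the others independent. This writes $\mu_\sigma$ as a mixture of $\sigma$-couplings whose positive cell probabilities exceed $4\gamma^N$. They are safe, which proves the first claim.

For each point of $d$, choose a component of the mixture that contains it. Let $\pi$ be the equally weighted average of the four choices. Its support contains the four points, and its positive cell probabilities strictly exceed $\gamma^N$. Hence $\pi\pm\epsilon'd$ are safe $\sigma$-couplings for small $\epsilon'>0$. Also $\mu_\sigma-\eta\pi\in\K_n$ for small $\eta>0$. Take $\epsilon=\eta\epsilon'$.
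\end{proof}

If $z$ is absent, every $\sigma$ is rich once $n\ge N_1$, and \eqref{eq:product} finishes the proof. So assume that $z$ is present. Under either (b) or (c), $\supp\mu_z$ contains an exposable state $\omega^\circ$. Fix an integer
\[
M\ge N_1+2(N_1+2)/\mu_z(\omega^\circ),
\]
and let $R$ be the sum of $\mu_\rho$ over all rich $\rho\in S^M$. By Lemma~\ref{lem:rich}, $R\in\K_M$.

\begin{lemma}\label{lem:poor}
There is $\Lambda>0$ such that $\mu_\sigma+\Lambda R\in\K_M$ for every poor $\sigma\in S^M$.
\end{lemma}

\begin{proof}
Since $R\in\K_M$, we may treat each $\sigma$ separately and take the largest $\Lambda$. Let $W$ be the set of signed measures $d$ on $\Omega^M$ such that $\Lambda R\pm d\in\K_M$ for some $\Lambda>0$. It is a linear space. By Lemma~\ref{lem:rich}, for each rich $\rho$ it contains $\mu_\rho$ and all rectangles in $\supp\mu_\rho$. It is enough to find $\kappa\in\K_M$ with $\mu_\sigma-\kappa\in W$.

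Join two states by an edge if both lie in the support of the same $\mu_s$. Let $E_i$ be the connected component that contains $\supp\mu_{\sigma_i}$, and put $E=\prod_iE_i$. Each $E_i$ contains the support of a revealing signal. When $\sigma_i=z$, this follows from $\omega^\circ\in E_i$. Call $\rho\in S^M$ \emph{compatible} if $\supp\mu_\rho\subseteq E$. Let $X$ be the set of points of $E$ with at least $N_1+2$ exposable coordinates.

\emph{Step 1: There is a nonnegative combination $\kappa$ of safe $\rho$-couplings, with each $\rho$ compatible, such that $\mu_\sigma-\kappa$ vanishes outside $X$.}

Under (b), $X=E$ and we take $\kappa=0$. Under (c), fix $x\in\supp\mu_\sigma\setminus X$. Let $I$ be the set of revealing coordinates of $\sigma$. For $i\in I$, let $\rho_i$ be a safe signal whose support contains $x_i$. For $j\notin I$, let $\rho_j=z$. Then $\rho$ is compatible. For small $\epsilon>0$,
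\[
\nu_I=\frac{\bigotimes_{i\in I}\mu_{\rho_i}-\epsilon[x_I]}{1-\epsilon}
\qquad\text{and}\qquad
\nu_j=\frac{\mu_z-\epsilon[x_j]}{1-\epsilon}\quad(j\notin I)
\]
are probability laws, and $\nu_j(\omega^\circ)\ge\mu_z(\omega^\circ)/2$. One $\epsilon$ works for all such $x$.

Couple the $\nu_j$ by systematic sampling \citep{madow}. Lay half-open arcs of lengths $\nu_j(\omega^\circ)$ end to end around a circle of length $1$, and draw a uniform point. Set coordinate $j$ to $\omega^\circ$ if its arc covers the point. Otherwise draw it from $\nu_j$ conditioned on differing from $\omega^\circ$. The arcs have total length at least $N_1+2$. So under the resulting law $\nu$, at least $N_1+2$ coordinates always equal $\omega^\circ$.

Now $\pi^x=\epsilon[x]+(1-\epsilon)\,\nu_I\otimes\nu$ is a $\rho$-coupling whose restriction to the complement of $X$ is $\epsilon[x]$. Its cells depend only on the coordinates in $I$, where its law is a product of safe posteriors. So it is safe. Take $\kappa=\sum_x\mu_\sigma(x)\pi^x/\epsilon$.

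\emph{Step 2: $\mu_\sigma-\kappa\in W$.}

Let $f:\Omega^M\to\mathbb R$ integrate to zero against every element of $W$. As the dimension is finite, it is enough to show that $f$ integrates to zero against $\mu_\sigma-\kappa$.

Fix $o\in E$ with all coordinates exposable. Write $x^i$ for $x$ with its $i$th coordinate replaced by $o_i$. For $x\in X$ and $i\ne j$,
\begin{equation}\label{eq:mixed}
f(x)-f(x^i)=f(x^j)-f\big((x^j)^i\big).
\end{equation}
To see this, connect $x_i$ to $o_i$ and $x_j$ to $o_j$ by paths. The difference between the two sides telescopes into integrals of $f$ against rectangles, one for each choice of an edge from each path. At least $N_1$ of the other coordinates of $x$ are exposable. So each of these rectangles lies in $\supp\mu_\rho$ for some rich $\rho$, and belongs to $W$.

Replacing a coordinate by that of $o$ keeps a point in $X$. Applying \eqref{eq:mixed} successively to all $j\ne i$ gives
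\[
f(x)-f(x^i)=f(x_i,o_{-i})-f(o)=:g_i(x_i).
\]
Hence $f$ agrees on $X$ with $F(x)=f(o)+\sum_ig_i(x_i)$, which is defined on all of $E$.

For compatible $\rho$, the mean of $F$ under any $\rho$-coupling is
\[
h(\rho)=f(o)+\sum_i\E_{\mu_{\rho_i}}g_i .
\]
If $|\rho|\ge N_1+2$, then $\supp\mu_\rho\subseteq X$ and $\mu_\rho\in W$, so $h(\rho)=0$. Take a compatible profile with all entries revealing. Since $M-1\ge N_1+2$, $h$ vanishes at this profile and at every compatible profile that differs from it in one entry. As $h$ is additive across entries, it vanishes at all compatible profiles. So $F$ integrates to zero against both $\mu_\sigma$ and $\kappa$. Their difference is supported on $X$, where $f=F$. This completes the step.
\end{proof}

We now return to \eqref{eq:product}, with $n$ large. The term with $|\sigma|=0$ is safe. For each poor $\sigma$, divide $w_\sigma$ into equal shares, one for each of the $\binom{n-|\sigma|}{M-|\sigma|}$ sets $G$ of $M$ coordinates that contain its revealing coordinates. Apply Lemma~\ref{lem:poor} on $G$, and take the product with $\mu_z$ on the other coordinates. This shows that a share $t\mu_\sigma$ lands in $\K_n$ once we add $\Lambda t\mu_\rho$ for each rich $\rho\in S^n$ that equals $z$ outside $G$.

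It remains to check that \eqref{eq:product} contains enough of each such $\mu_\rho$. A given rich $\rho$ is called on by at most $n^{M-N_1}$ sets $G$, and by at most $|S|^M$ poor profiles for each $G$. Each share is $O(w_z^{n-M}n^{-(M-N_1+1)})$. So the total demand on $\rho$ is $O(w_z^{n-M}/n)$, uniformly in $\rho$. Any $\rho$ that is called on has $|\rho|\le M$, and thus $w_\rho\ge(\min_sw_s)^Mw_z^{n-M}$. For large $n$, all demands can be met. The unused parts of the rich terms lie in $\K_n$ by Lemma~\ref{lem:rich}. Hence $\mu_0^{\otimes n}\in\K_n$. \qed

\subsection{Proof of Corollary~\ref{cor:binary}}

If every action is revealing, (b) holds. With two states, take any BP-optimal one-market structure. If one of its revealing signals has full support, (b) holds. Otherwise all its revealing signals have degenerate posteriors, so all its pairs are safe and (a) holds. Apply Proposition~\ref{prop:general} and Lemma~\ref{lem:safe}. \qed

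\subsection{Proof of Proposition~\ref{prop:number}}

We use the following observation twice. A fixed law on $\{1,\dots,N\}$ with mean $mN$ is $N$-admissible for all small $p$, because $B_N(k)\to0$ for $k\ge1$.

\medskip
\noindent\textbf{Part (i).} Let $q=1/m$. By Lemma~\ref{lem:count}(ii), no $n\le q$ suffices when $p$ is small. Fix $n\in\{q+1,\dots,2q+1\}$. For $2\le k\le n$, put $N=\max\{k,q+1\}$, so that $1<mN<k$. Subtract from $B_n$ the multiple of the law on $\{1,k\}$ with mean $mN$ that exhausts $k$. These subtractions remove $O(p^2)$ from $B_n(1)\sim np$. What remains is a nonnegative combination of $[0]$ and the $q$-admissible law $[1]$. By Lemma~\ref{lem:count}(i), $n$ suffices for small $p$. Every larger integer is a sum of numbers in $\{q+1,\dots,2q+1\}$.

\medskip
\noindent\textbf{Part (ii)(a).} We show that along any sequence with $p\to0$ and $np\to c\in(c(m),\infty)$, eventually $n$ suffices. To see that this is enough, put $n_0=\lceil(c(m)+\epsilon)/p\rceil$. By compactness, every $n\in[n_0,2n_0]$ then suffices for small $p$, and every larger integer is a sum of such numbers.

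\emph{Step 1: Large counts.} Fix an integer $J\ge2$ with $\sqrt{2\pi J}\ge2/(1-m)$, and let $K\ge2J/m$ be an integer. For $k>K$, the law on $\{J,k\}$ with mean $mk$ puts at least $1-m$ on $J$ and at least $m/2$ on $k$. It is $k$-admissible for small $p$, uniformly in $k$, because $B_k(k)\le p$ and
\[
B_k(J)\le(1-p)^{-J}\,\frac{(kp)^Je^{-kp}}{J!}\le\frac{(1-p)^{-J}}{\sqrt{2\pi J}} .
\]
Subtract multiples of these laws from $B_n$ to exhaust all counts above $K$. This removes at most $(2/m)\sum_{k>K}B_n(k)$ from count $J$. Let $y(1),\dots,y(K)$ be the masses left on the positive counts.

The law $B_n$ converges in total variation to the Poisson law $\beta(k)=e^{-c}c^k/k!$. We claim that for a large fixed $K$, eventually $y$ is positive and
\begin{align}
y(1)&\le\sum_{k=2}^K\varphi(k)y(k),\label{eq:A}\\
y(j)^2&\le4y(j-1)y(j+1)\qquad(1<j<K),\label{eq:B}\\
y(K)&\le(1-m)\,y(K-1).\label{eq:C}
\end{align}
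Indeed, $y(k)\to\beta(k)$ for $k\ne J$, and the limiting bound on the loss at $J$ tends to zero as $K\to\infty$. In particular, we may assume that $y(J)\ge\beta(J)/2$. Then \eqref{eq:A} follows from $c>c(m)$. Inequality \eqref{eq:B} follows from $\beta(j)^2\le\frac32\beta(j-1)\beta(j+1)$. Inequality \eqref{eq:C} follows from $\beta(K)/\beta(K-1)=c/K$.

\emph{Step 2: Small counts.} Let $\mathcal F$ consist of the laws that are supported within some $\{j,l\}$ with $1\le j<l\le K$ and have mean $mN$ for an integer $N\ge l$. This family is finite. Eventually each member is $N$-admissible with $N\le n$. By Lemma~\ref{lem:count}(i), it remains to write $y$ as a nonnegative combination of members of $\mathcal F$. By Farkas' lemma, it is enough to show that $\sum_k\psi(k)y(k)\ge0$ for every $\psi:\{1,\dots,K\}\to\mathbb R$ that has nonnegative mean under all of $\mathcal F$.

Every set $\{j,l\}$ carries a member of $\mathcal F$, since $N=\max\{l,\lceil j/m\rceil\}$ satisfies $j\le mN\le l$. Hence $\psi$ is negative at no more than one point. If it is nowhere negative, we are done. Otherwise, normalize its negative value to $\psi(j)=-1$.

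If $j=1$, the law on $\{1,k\}$ with $N=\max\{k,r\}$ gives $\psi(k)\ge\varphi(k)$ for each $k\ge2$. The claim follows from \eqref{eq:A}.

If $j\ge2$, put $N=\lfloor j/m\rfloor\ge j$ and $f=j-mN\in[0,m)$. The law $f[j-1]+(1-f)[j]$ lies in $\mathcal F$. Therefore $f>0$ and
\[
\psi(j-1)\ge t:=(1-f)/f\ge1-m.
\]
For $j=K$, the claim follows from \eqref{eq:C}. For $j<K$, the law on $\{j,j+1\}$ with mean $m(N+1)$ also lies in $\mathcal F$. It puts mass $m-f\in(0,1-f)$ on $j+1$, so $\psi(j+1)\ge f/(1-f)=1/t$. By \eqref{eq:B},
\begin{align*}
\sum_k\psi(k)y(k)&\ge t\,y(j-1)+y(j+1)/t-y(j)\\
&\ge2\sqrt{y(j-1)y(j+1)}-y(j)\ge0 .
\end{align*}

\medskip
\noindent\textbf{Parts (ii)(b) and (ii)(c).} Take any $n$-market structure $P$, and a period in which Receivers follow it. Let $k$ be the number of good products, $N$ the number of products bought, and $j$ the number of good products bought. Each bought product has belief at least $m$, so $\E[j-mN\mid s]\ge0$ for every signal $s$. Define
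\[
D=np-m\,\E N=\E(k-j)+\E(j-mN),
\]
so that $V(P)/V^*=1-D/(np)$. Let $Z$ be the event $1\le N<r$, and put $\theta=\Pr(Z,\ j=0)$.

Set $\varphi(0)=0$, and note that $\varphi(1)=-1$. For $N\ge r$ and $0\le j\le N$,
\[
\varphi(j)\ge\frac{j-1}{mN-1}-1=\frac{j-mN}{mN-1}.
\]
For $j\ge1$ this holds because $\max\{j,r\}\le N$, and for $j=0$ the right side is negative. So $\E[\varphi(j)\mid s]\ge0$ for signals outside $Z$, and $\E\varphi(j)\ge-\Pr(Z)$. Put $L=1+\sup_k\varphi(k)$. Since $\Pr(k\ne j)\le D$,
\[
-\E\varphi(k)\le LD+\Pr(Z).
\]
Put $\zeta=1-m(r-1)>0$. On $Z$ we have $j-mN\ge\zeta-\mathbf 1\{j=0\}$. As $Z$ is determined by the signal, this gives $D\ge\zeta\Pr(Z)-\theta$. Combining the two bounds,
\begin{equation}\label{eq:lower}
B_n(1)-\sum_{k\ge2}\varphi(k)B_n(k)\le LD+\frac{D+\theta}{\zeta}.
\end{equation}
Moreover, $\Pr(j=0\mid s)\le1-m$ for signals in $Z$. So each occurrence of $\{Z,\ j=0\}$ multiplies $\lambda$ by at least $(1-p)^{r-1}/(1-m)$.

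For (b), this factor exceeds $1$. A safe BP-optimal structure thus has $D=\theta=0$. Put $x=(n-1)p/(1-p)$. Since $B_n(k)/B_n(1)\le x^{k-1}/k!$, inequality \eqref{eq:lower} gives $\sum_{k\ge2}\varphi(k)x^{k-1}/k!\ge1$. Hence $x\ge c(m)$, as required.

For (c), the left side of \eqref{eq:lower} has a positive limit, because $0<c<c(m)$. Suppose that $U(P)/V^*\to1$ for some structures along a subsequence. Then $D\to0$, so eventually $\theta\ge\theta_0$ for a constant $\theta_0>0$. Choose $T$ with $(1-m)^{-T}>\alpha$. For small $p$, a switch occurs by period $T+1$ with probability at least $\theta_0^T$. As $v_0=0$, we get $U(P)/V^*\le1-(1-\delta)\delta^T\theta_0^T$, a contradiction. \qed

\end{document}
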